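# Sharp Rates for the Distributed Polyak Stepsize with Exact and Noisy Level Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed Polyak stepsize compares each agent's loss with a level value, which stands in for that agent's loss at the global optimum. Recent work concentrates on estimating these values. We ask what a network gains from having them, and answer for i.i.d. convex losses without interpolation or strong convexity. With exact levels, the method contracts by a constant factor every $O(\log^2 n)$ rounds on every connected bounded-degree graph with $n$ agents. We determine this time for every such graph, including its leading constant. To leading order, the losses enter only through the halfspace depth of the origin in the distribution of their gradients. If every level is instead overestimated by an independent uniform error of constant size, the error after $k$ rounds is $O(1/n_k)$, where $n_k$ is an explicit effective number of agents that tends to $n$. This linear speedup is tight on all vertex-transitive networks.

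## I. Introduction

Distributed optimization lets a network of agents minimize the average of private losses by exchanging messages with neighbors [1]. Its speed depends on the stepsize and on the network. Adaptive methods now remove much of the stepsize tuning [2], [3]. The network is harder to remove, since worst-case communication complexity is polynomial in the inverse spectral gap [4].

Random data allow finer statements. Analyses of decentralized SGD replace the spectral gap by an effective number of neighbors [5] or by the full spectrum [6]. Averaging bounded i.i.d. opinions reaches $\varepsilon$-consensus in time $O(\varepsilon^{-4}\log^2 n)$ on every connected graph, and this is sharp on rings [7].

The Polyak stepsize [8] uses a further resource, the optimal value. Its idealized stochastic version uses the loss of each sample at the solution, with guarantees of order $1/\sqrt k$, or $1/k$ under strong convexity [9]. A graph-aware version appears in [10]. Ouyang, Xiong, Xu, You and Shi [11] single out $f_i(x^\star)$ as the level that agent $i$ should use, and propose to estimate it with the detector of Liu et al. [12]. They do not analyze the iteration that this estimate is meant to imitate.

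In this work we ask how fast that iteration is on a large network, and how accurate its levels must be. The contributions are as follows.

(1) For levels with independent one-sided errors, we bound the error by a power of an effective number of agents. The bound holds on every bounded-degree graph and is attained on every vertex-transitive network (Theorem 1).

(2) For exact levels, we prove a mean-square bound $O(e^{-ck^{1/3}}+e^{-cn})$, uniformly over graphs, and give two-sided bounds on the linear rate with leading constant one (Theorem 2). On a Metropolis ring with symmetrically distributed gradients, the relaxation time is asymptotic to $3(\log_2 n)^2/\pi^2$. The inverse spectral gap is asymptotic to $3n^2/(4\pi^2)$.

The centralized precedent for (1) is consistent estimation under bounded noise, where projections give squared error of order essentially $1/n^2$ [13]. The precedent for (2) is the random walk among traps. Its survival exponent and principal eigenvalue are classical for a linear scalar equation on a lattice [14]–[16]. Our iteration is nonlinear and vector-valued, and the graph need not be a lattice. Each agent corrects errors only in a halfspace of directions, and these halfspaces are coupled through $x^\star$. Linear convergence of projected consensus under regularity conditions is classical [1]. Our subject is its exact dependence on the network.

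Section II sets up the problem and Section III describes the algorithm. Section IV proves the rates, Section V evaluates them on examples, and Section VI concludes.

*Notation.* We write $a_+=\max\{a,0\}$. For $u=(u_i)_{i\in V}$, we put $\|u\|^2=\sum_i\|u_i\|^2$, and $u1_A$ equals $u$ on $A$ and zero elsewhere. The set of edges leaving $A$ is $\partial A$. Positive constants $c,C$ may change from line to line. They may depend on the data distributions, the dimension and the fixed parameters, but never on $n$, the graph, $k$ or the initial states.

## II. Preliminaries and Problem Formulation

We first define two network quantities and then state the model.

### A. Graph Theory

The agents form an undirected graph on $V=\{1,\dots,n\}$, with $n\ge2$.

**Assumption 1.** The graph is connected. The weight matrix $W$ is symmetric and stochastic, with $w_{ij}\ge\omega>0$ if $i=j$ or $i,j$ are adjacent, and $w_{ij}=0$ otherwise.

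Degrees are then at most $1/\omega$. Metropolis weights on bounded-degree graphs satisfy the assumption. The disagreement of $u$ is
$$\mathcal E(u)=\langle u,(I-W)u\rangle=\sum_{\{i,j\}}w_{ij}\|u_i-u_j\|^2 .$$

The *effective number of agents* at time $k\ge1$, a relative of the quantity in [5], is
$$n_k=\frac{k}{\Gamma_k},\qquad \Gamma_k=\max_i\sum_{t=0}^{k-1}(W^t)_{ii}.$$
We have $1\le n_k\le k$, and $n_k\to n$ as $k\to\infty$. Call $W$ *homogeneous* if every power of $W$ has constant diagonal, as on a vertex-transitive weighted graph.

The *escape time* of a nonempty set $A\subseteq V$ is
$$\tau(A)=\sup\{\|\phi\|^2/\mathcal E(\phi):\ 0\ne\phi\in\mathbb R^V,\ \phi=0\text{ off }A\}.$$
It is monotone in $A$, and $\tau(V)=\infty$. For $A\neq V$,
$$1<\tau(A)\le |A|^2/\omega. \tag{1}$$
The lower bound follows by testing a point mass. For the upper bound, join a maximizer of $|\phi|$ to $V\setminus A$ by at most $|A|$ edges and apply Cauchy–Schwarz.

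For $1/n\le q<1$, define
$$T_q=\max\Big\{\min_j\tau(A_j):\ A_1,A_2,\dots\text{ nonempty and disjoint},\ \sum_jq^{|A_j|}\ge1\Big\}. \tag{2}$$
If agents are selected independently with probability $q$, the sum is the expected number of fully selected sets. An admissible family has between $2$ and $n$ members. Its smallest member therefore has at most $\log n/\log(1/q)$ agents, and
$$T_q\le \omega^{-1}\big(\log n/\log(1/q)\big)^2. \tag{3}$$

### B. Problem Formulation

The agents solve
$$\min_{x\in\mathcal X}\ f(x)=\frac1n\sum_{i=1}^nf_i(x).$$
Fix a minimizer $x^\star$ and subgradients $g_i^\star\in\partial f_i(x^\star)$, and put $f_i^\star=f_i(x^\star)$.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^m$ is compact and convex, with diameter $D$. The $f_i:\mathbb R^m\to\mathbb R$ are i.i.d. convex functions whose subgradients on $\mathcal X$ have norm at most $G$.

**Assumption 3.** The function $F=\mathbb Ef_1$ is finite on $\mathcal X$ and has a unique minimizer $x^\circ$ there, which is an interior point. Almost surely $f_i$ is differentiable at $x^\circ$. The gradient $\xi_i=\nabla f_i(x^\circ)$ satisfies $\mathbb P(\langle\xi_i,v\rangle=0)=0$ for every $v\ne0$.

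Define
$$p=\max_{\|v\|=1}\mathbb P(\langle\xi_1,v\rangle\le0).$$
Thus $1-p$ is Tukey's halfspace depth [17] of the origin. The probability is continuous in $v$, and $\mathbb E\xi_1=0$ by optimality of $x^\circ$. Hence $1/2\le p<1$. Symmetrically distributed gradients give $p=1/2$.

## III. Algorithm Development

We first explain why the levels are treated as an input, and then state the iteration.

### A. Polyak Stepsize with Level-value Adjustment

In [11], agent $i$ holds a level $\ell$ and collects the inequalities
$$\langle\nabla f_i(z),x-z\rangle\le-\theta\,(f_i(z)-\ell)$$
over its recent query points $z$, where $0<\theta<1$. When they become infeasible, it moves to the level $\ell'=\theta\ell+(1-\theta)\min_zf_i(z)$.

At such a moment every $x$ violates the inequality of some $z$. Convexity gives
$$f_i(x)>\theta\ell+(1-\theta)f_i(z)\ge\ell'.$$
Every updated level is therefore below $\min_{\mathcal X}f_i$. Contrary to the discussion in [11], these updates cannot approach $f_i^\star$ unless $x^\star$ also minimizes $f_i$. We use none of the convergence claims of [11].

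### B. The Algorithm with Given Level Values

We use the ideal stepsize of [11], with the positive part taken as in [9].

> **Algorithm 1.** Input: $x_{i,0}\in\mathcal X$, $\gamma\in(0,1]$, and levels $\ell_i=f_i^\star+\delta_i$ with $\delta_i\ge0$. For $k=0,1,\dots$, each agent performs:
>
> 1. Consensus: $z_{i,k}=\sum_jw_{ij}x_{j,k}$.
> 2. Stepsize: choose $g_{i,k}\in\partial f_i(z_{i,k})$ and set $\beta_{i,k}=\gamma\,(f_i(z_{i,k})-\ell_i)_+/\|g_{i,k}\|^2$.
> 3. Update: $x_{i,k+1}=P_{\mathcal X}(z_{i,k}-\beta_{i,k}g_{i,k})$.

If $g_{i,k}=0$, the numerator also vanishes and we set $\beta_{i,k}=0$.

The levels are *exact* if all $\delta_i=0$. They are *$\alpha$-noisy*, for $\alpha>0$, if the $\delta_i$ are i.i.d., independent of the losses, and
$$cs^\alpha\le\mathbb P(\delta_i\le s)\le Cs^\alpha\qquad(0<s\le GD).$$
Uniform errors on $[0,1]$ and exponential errors have $\alpha=1$. No agent knows its own error.

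Write $e_{i,k}=x_{i,k}-x^\star$ and $M_k=\frac1n\mathbb E\|e_k\|^2$. For given losses and exact levels, let $\rho$ be the infimum of those $\rho'>0$ for which $\|e_k\|/((\rho')^k\|e_0\|)$ is bounded over all $k$ and all trajectories with $e_0\neq0$. The *relaxation time* is $\tau_{\rm rel}=1/(1-\rho)$.

**Remark 1.** In source localization by projections [18], the levels are measurements. There $f_i(x)=\|x-a_i\|$, the source is $x^\star=x^\circ$, and $\ell_i$ is a range with nonnegative error. Our proofs use optimality only to obtain $p<1$ and to place $x^\star$ near $x^\circ$. They therefore cover this model whenever $p<1$ and the remaining assumptions hold, with the graph chosen independently of the $a_i$.

## IV. Convergence Analysis

We first bound the progress of one round. We then compare that progress with the current error, separately for noisy and exact levels, and deduce the rates. Assumptions 1–3 hold throughout. Put
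$$\mathcal P(u)=\sum_i(\langle g_i^\star,u_i\rangle-\delta_i)_+^2,\qquad Q_k=\|e_k\|^2-\|e_{k+1}\|^2,\qquad u_k=\tfrac12(e_k+We_k).$$

**Lemma 1.** We have $\|e_{i,k+1}\|\le\|(We_k)_i\|$ for all $i$. Moreover,
$$\mathcal E(u_k)\le Q_k/2,\qquad \|e_k-u_k\|^2+\mathcal P(u_k)\le CQ_k .$$

*Proof:* See Appendix A.

The next lemma removes the dependence between agents created by $x^\star$.

**Lemma 2.** Let $0<q_-<p<q<1$. There are $\sigma\in(0,G/3)$, a finite $(\sigma/G)$-net $\mathcal N$ of the unit sphere, and a unit vector $v_0$, all independent of $n$, together with events determined by $f_i$ alone:

- "$i$ *opposes* $v$", of probability at least $1-q$, for each $v\in\mathcal N$;
- "$i$ is *passive*", of probability at least $q_-$.

On an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-cn}$, the point $x^\star$ is interior, $\langle g_i^\star,v\rangle\ge2\sigma$ whenever $i$ opposes $v$, and $\langle g_i^\star,v_0\rangle\le0$ whenever $i$ is passive.

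*Proof:* See Appendix B.

Let $N_h$ be the number of distinct agents among the first $h$ positions of the random walk with transition matrix $W$. A subscript $i$ indicates that the walk starts at $i$.

**Lemma 3.** For all $h\ge1$ and each fixed $a>0$, we have $n_h\ge c\min\{n,\sqrt h\}$ and $\mathbb E_iN_h^{-a}\le Cn_h^{-a}$. If $W$ is homogeneous, then also $\mathbb E_iN_h\le2n_h$.

*Proof:* See Appendix C.

**Lemma 4.** For $\alpha$-noisy levels there is a constant $C_1\ge1$ such that, for all integers $k\ge0$ and $h\ge1$,
$$M_k\le C_1h\,(M_k-M_{k+1})+C_1n_h^{-2/\alpha}.$$

*Proof:* See Appendix D.

For exact levels we need an inequality that loses nothing in its leading term.

**Lemma 5.** Let the levels be exact, let $\bar q\in(p,1)$, and let $n$ be large enough. There is a random family of connected sets of agents, called *deficient*, with the following properties.

(i) A given agent lies in a deficient set of size at least $r$ with probability at most $\bar q^{\,r}$.

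(ii) Let $S_t$ be the union of the deficient sets $A$ with $\tau(A)>t$. Outside an event of probability at most $Ce^{-cn}$, all $t\ge1$ and $u\in(\mathbb R^m)^V$ satisfy
$$\|u\|\le\sqrt{t\,\mathcal E(u)}+C\sqrt{\mathcal E(u)+\mathcal P(u)}+\|u1_{S_t}\|.$$

*Proof:* See Appendix E.

Call an instance *regular* if every $f_i$ is differentiable at $x^\star$ with nonzero gradient.

**Lemma 6.** Let the levels be exact, the instance regular and $x^\star$ interior. If a unit vector $v_0$ satisfies $\langle g_i^\star,v_0\rangle\le0$ for all $i$ in a nonempty set $A\ne V$, then $\tau_{\rm rel}\ge\tau(A)$.

*Proof:* See Appendix F.

**Theorem 1 (Rate with noisy levels).** For $\alpha$-noisy levels, all initial states and all $k\ge1$,
$$M_k\le C\,n_k^{-2/\alpha}\le C\big(k^{-1/\alpha}+n^{-2/\alpha}\big).$$
If $W$ is homogeneous, then for every $k\ge1$ there are initial states with $M_k\ge c\,n_k^{-2/\alpha}$.

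*Proof:* Put $a=2/\alpha$ and fix a horizon $K$. Choose an integer $L\ge4C_1a$ and set
$$B=\max\{2C_1,D^2\}\,L^a\,\Gamma_K^a .$$
We show by induction that $M_k\le Bk^{-a}$ for $1\le k\le K$. For $k\le L$ this follows from $M_k\le D^2$ and $\Gamma_K\ge1$.

For $L\le k<K$, take $h=\lceil k/L\rceil$ and $\theta=1/(C_1h)$. Then $2a/k\le\theta\le1$, and $C_1n_h^{-a}\le\frac12Bk^{-a}$ because $\Gamma_h\le\Gamma_K$. Lemma 4 gives
$$M_{k+1}\le(1-\theta)M_k+\tfrac\theta2Bk^{-a}\le(1-a/k)Bk^{-a}\le B(k+1)^{-a}.$$
The case $k=K$ is the first upper bound. The second follows from Lemma 3.

For the lower bound, put $s=\epsilon n_k^{-1/\alpha}$ with $0<\epsilon\le D/2$. Start all agents at one point $y\in\mathcal X$ with $\|y-x^\star\|=s$. By Lemma 1, all states and query points remain within $s$ of $x^\star$. Agents outside $Z=\{j:\delta_j\le Gs\}$ therefore only average.

Let $\pi_i$ be the probability that the walk from $i$ meets $Z$ in its first $k$ positions. Unroll the averaging until it reaches $Z$ or time zero. This writes $e_{i,k}$ as a convex combination of $y-x^\star$, with weight $1-\pi_i$, and vectors of norm at most $s$. Hence $\|e_{i,k}\|\ge s(1-2\pi_i)$. By Lemma 3,
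$$\mathbb E\pi_i\le C(Gs)^\alpha\,\mathbb E_iN_k\le C\epsilon^\alpha\le\tfrac14$$
for a small enough constant $\epsilon$. Jensen's inequality gives $M_k\ge s^2/4$. ∎

**Theorem 2 (Rate with exact levels).** Let the levels be exact.

(a) For all initial states and all $k\ge1$,
$$M_k\le C\big(e^{-ck^{1/3}}+e^{-cn}\big).$$

(b) Let $0<p_-<p<p_+<1$ and $\epsilon>0$. There is $C$ such that, for every network with $n\ge C$, the following holds with probability at least $1-\epsilon$. Every trajectory satisfies
$$\|e_{k+1}\|\le\Big(1-\big(\sqrt{T_{p_+}}+C\big)^{-2}\Big)\|e_k\|\qquad(k\ge0), \tag{4}$$
and, if the instance is regular,
$$T_{p_-}-C\ \le\ \tau_{\rm rel}\ \le\ \big(\sqrt{T_{p_+}}+C\big)^2. \tag{5}$$

*Proof:* Fix $\bar q\in(p,p_+)$; for (a), any $\bar q\in(p,1)$ will do. Part (a) is trivial for bounded $n$, so let $n$ be large. By Lemmas 1 and 5, outside an event of probability $Ce^{-cn}$,
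$$\|e_k\|\le(\sqrt t+C)\sqrt{Q_k/2}+D\sqrt{|S_t|}\qquad(t\ge1). \tag{6}$$
By (1), a set with $\tau(A)>t$ has at least $\min\{n,\sqrt{\omega t}\}$ agents.

*Part (a).* Squaring (6) gives $\|e_k\|^2\le CtQ_k+2D^2|S_t|$. Iterating,
$$\|e_k\|^2\le nD^2e^{-k/(Ct)}+2D^2|S_t|.$$
Lemma 5(i) gives $\mathbb E|S_t|\le n\bar q^{\,\min\{n,\sqrt{\omega t}\}}$. Take $t=k^{2/3}$, and use $\|e_k\|^2\le nD^2$ on the exceptional event.

*Upper bound in (b).* Let $r_0$ be a large constant, let $n\ge r_0$, and put $t=\max\{T_{p_+},r_0^2/\omega\}$. List the connected sets with $\tau(A)>t$ in order of increasing size. Keep a set if it is disjoint from all sets kept before it. The kept sets $A_j$ have at least $r_0$ agents each. Also $\sum_jp_+^{|A_j|}<1$, since otherwise (2) would give $T_{p_+}>t$.

Every listed set meets a kept set of no greater size. So if $S_t\ne\emptyset$, some agent of some $A_j$ lies in a deficient set of size at least $|A_j|$. By Lemma 5(i),
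$$\mathbb P(S_t\ne\emptyset)\le\sum_j|A_j|\,\bar q^{\,|A_j|}\le\sup_{r\ge r_0}r(\bar q/p_+)^r\le\epsilon/3$$
for large $r_0$. When $S_t=\emptyset$, (6) gives $Q_k\ge2\|e_k\|^2/(\sqrt t+C)^2$. The inequality $\sqrt{1-2x}\le1-x$ now yields (4), and hence the right side of (5).

*Lower bound in (b).* If $T_{p_-}\le r_0^2/\omega$, the bound holds by enlarging $C$. Otherwise take a family $(A_j)$ attaining $T_{p_-}$. Its members have at least $r_0$ agents. Apply Lemma 2 with $q_-\in(p_-,p)$. By disjointness, the probability that no $A_j$ consists entirely of passive agents is at most
$$\exp\Big(-\sum_jq_-^{|A_j|}\Big)\le\exp\big(-(q_-/p_-)^{r_0}\big)\le\epsilon/3$$
for large $r_0$. If some $A_j$ is entirely passive and $\Omega$ holds, Lemma 6 gives $\tau_{\rm rel}\ge T_{p_-}$. The remaining exceptional events have total probability at most $\epsilon/3$ for large $n$. ∎

**Remark 2.** For $\alpha=1$, Theorem 1 gives $\mathbb E[f(\bar x_k)-f(x^\star)]\le C/n_k$, where $\bar x_k$ is the average state. The limiting error is thus $O(1/n)$, although a typical level is wrong by a constant. For exact levels, (3) and (4) show that $O(\log^2n\,\log(1/\varepsilon))$ rounds reduce $\|e_k\|$ by the factor $\varepsilon$ on every network satisfying Assumption 1.

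## V. Examples

This section evaluates the bounds analytically.

### A. Rings, Tori and Expanders

Let $\nu_d$ be the first Dirichlet eigenvalue of the Laplacian on the ball of unit volume in $\mathbb R^d$. In particular, $\nu_1=\pi^2$.

**Corollary 1.** Consider the $d$-dimensional torus with $n$ agents and fixed edge weight $w\in(0,1/(2d))$. Suppose that the levels are exact and that the instance is regular with probability tending to one. Then, in probability,
$$\tau_{\rm rel}=\frac{1+o(1)}{w\,\nu_d}\left(\frac{\log n}{\log(1/p)}\right)^{2/d}.$$

*Proof:* See Appendix G.

Given $p$, the leading term is independent of $\gamma$, of $m$ and of the curvature of the losses. The values $d=1$, $w=1/3$ and $p=1/2$ give the ring formula in the introduction.

The table lists orders of magnitude for $k\ge2$. On tori it uses the standard estimate $(W^t)_{ii}\asymp(t+1)^{-d/2}+1/n$. For expanders with spectral gap $\lambda$, it uses $\Gamma_k\le k/n+2/\lambda$, and $\tau(A)\le2/\lambda$ for $|A|\le n/2$.

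| Network | $n_k$ | $\tau_{\rm rel}$ | Inverse spectral gap |
|---|---|---|---|
| Ring | $\min\{n,\sqrt k\}$ | $\log^2n$ | $n^2$ |
| Torus, $d=2$ | $\min\{n,k/\log k\}$ | $\log n$ | $n$ |
| Torus, $d\ge3$ | $\min\{n,k\}$ | $(\log n)^{2/d}$ | $n^{2/d}$ |
| Expander | $\min\{n,k\}$ | $1$ | $1$ |

### B. Quadratic Losses on a Ring

Let $f_i(x)=\frac12\|x-a_i\|^2$, with $a_i$ uniform on the unit sphere. Let $\mathcal X$ be the unit ball, and use the ring with weights $1/3$. Then $x^\star=\frac1n\sum_ia_i$ and $p=1/2$. The instance is regular unless all $a_i$ coincide.

*Exact levels give an exponential saving.* Consider any protocol in which each agent initially knows only its own loss. After $k<n/2$ rounds, an agent's state is independent of $n-2k-1$ of the $a_j$. Its mean-square error is therefore at least $(n-2k-1)/n^2$. Reaching mean-square error $n^{-2}$ takes at least $n/2-1$ rounds, against $O(\log^3n)$ rounds by Theorem 2(a). It follows that no adjustment scheme can produce exact levels in fewer than $n/2-O(\log^3n)$ rounds.

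*The exponent $1/3$ is sharp.* Take $m=1$ and start all agents at $1$. By convexity, a step from $z\ge x^\star$ never passes $x^\star$, so all errors stay nonnegative. Agents with $a_j=1$ only average.

Let $r=\lceil k^{1/3}\rceil$ and $n\ge4r+2$. With probability at least $2^{-2r-2}$, all agents within distance $r$ of $i$ have $a_j=1$ and the other $a_j$ have nonpositive sum. Then $x^\star\le1/2$, and induction on $t$ gives
$$e_{j,t}\ge\frac{\mu^t}2\cos\frac{\pi(j-i)}{2r+2}\quad(|j-i|\le r+1),\qquad \mu=\frac13+\frac23\cos\frac{\pi}{2r+2}.$$
Hence $M_k\ge2^{-2r-4}\mu^{2k}\ge ce^{-Ck^{1/3}}$.

## VI. Conclusion

We have determined the rate of the distributed Polyak stepsize when its level values are given. Exact levels give a polylogarithmic relaxation time, governed by halfspace depth and by escape times of small sets. Levels with uniform one-sided errors give a linear speedup in the effective number of agents. The levels are real side information, since computing them exactly can take a number of rounds comparable to the diameter. The dependence of the constants on the dimension, and the case of dependent level errors, remain open.

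## Appendix

### A. Proof of Lemma 1

Put $a=(f_i(z_{i,k})-\ell_i)_+$. If $a>0$, convexity and $\delta_i\ge0$ give $\langle g_{i,k},z_{i,k}-x^\star\rangle\ge a$. The projection is nonexpansive and $\gamma(2-\gamma)\ge\gamma$, so in all cases
$$\|e_{i,k+1}\|^2\le\|(We_k)_i\|^2-\gamma a^2/G^2 .$$
Convexity at $x^\star$ gives $a\ge(\langle g_i^\star,(We_k)_i\rangle-\delta_i)_+$. Summing over $i$,
$$Q_k\ge\langle e_k,(I-W^2)e_k\rangle+\gamma G^{-2}\mathcal P(We_k).$$
The eigenvalues $\lambda$ of $W$ lie in $[2\omega-1,1]$, where
$$(1-\lambda)\Big(\frac{1+\lambda}2\Big)^2\le\frac{1-\lambda^2}2,\qquad\Big(\frac{1-\lambda}2\Big)^2\le\frac{1-\lambda^2}{4\omega}.$$
Thus $\mathcal E(u_k)\le Q_k/2$ and $\|e_k-u_k\|^2=\|u_k-We_k\|^2\le Q_k/(4\omega)$. Since $\sqrt{\mathcal P}$ is $G$-Lipschitz, $\mathcal P(u_k)\le CQ_k$ follows. ∎

### B. Proof of Lemma 2

Let $v_0$ attain $p$. Compactness of the sphere and the reverse Fatou lemma show that $\sup_v\mathbb P(\langle\xi_1,v\rangle\le3\sigma)\to p$ as $\sigma\downarrow0$. Choose $\sigma<G/3$ so that this supremum is below $q$ and $\mathbb P(\langle\xi_1,v_0\rangle\le-\sigma)>q_-$. Fix any finite $(\sigma/G)$-net $\mathcal N$.

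Call $i$ *stable* if all subgradients of $f_i$ on the ball $B(x^\circ,r)$ are within $\sigma$ of $\xi_i$. Subgradients of a finite convex function converge to the gradient as the base point approaches a point of differentiability [19, Cor. 24.5.1]. The probability of stability therefore tends to one as $r\downarrow0$.

Say that $i$ opposes $v$ if it is stable and $\langle\xi_i,v\rangle>3\sigma$. Say that it is passive if it is stable and $\langle\xi_i,v_0\rangle\le-\sigma$. For small $r$, these events have the required probabilities and the ball lies in the interior of $\mathcal X$. All the stated implications hold on $\Omega=\{\|x^\star-x^\circ\|<r\}$.

It remains to bound $\mathbb P(\Omega^c)$. On the compact set $\{x\in\mathcal X:\|x-x^\circ\|\ge r\}$ we have $F-F(x^\circ)\ge3\zeta$ for some $\zeta>0$. Take a finite $(\zeta/G)$-net of this set. Since $|f_i(x)-f_i(x^\circ)|\le GD$, Hoeffding's inequality gives $f-f(x^\circ)\ge2\zeta$ on the net with probability at least $1-Ce^{-cn}$. Then $f>f(x^\circ)$ on the whole set, and $\Omega$ holds. ∎

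### C. Proof of Lemma 3

Put $r=\min\{n,\lceil\sqrt h\rceil\}$ and $H=I-W+I/h$. Take a connected set of $r$ agents containing $i$, and join $i$ within it to a minimizer of $|\phi|$ on that set. This gives
$$\phi_i^2\le\frac2r\|\phi\|^2+\frac{2r}\omega\mathcal E(\phi)\le\frac{Ch}r\langle\phi,H\phi\rangle\qquad(\phi\in\mathbb R^V),$$
so $(H^{-1})_{ii}\le Ch/r$. On $[-1,1]$ we have $\sum_{t<h}\lambda^t\le3/(1-\lambda+1/h)$. Hence $\Gamma_h\le Ch/r$, which is the first claim.

The expected number of pairs of times $t,t'<h$ at which the walk has the same position is at most $2h\Gamma_h$. By Cauchy–Schwarz, the number of such pairs is at least $h^2/N_h$. Thus $\mathbb E_iN_h^{-1}\le2/n_h$, and $\mathbb P_i(N_h<n_h/4)\le1/2$.

For an integer $J\le h$, apply this bound to $J$ consecutive segments of length $h'=\lfloor h/J\rfloor$. Since $n_{h'}\ge n_h/(2J)$, the Markov property gives
$$\mathbb P_i\big(N_h<n_h/(8J)\big)\le2^{-J}.$$
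For $J>h$ the event is empty. The negative moment bound follows.

Finally, let $W$ be homogeneous. An agent reached in the first $h$ positions receives, in conditional expectation, at least $\Gamma_h$ visits in the first $2h$. Summing over agents gives $\Gamma_h\mathbb E_iN_h\le2h$. ∎

### D. Proof of Lemma 4

We derive a weak Poincaré inequality, in the sense of [20], using the dyadic truncation of [21].

For $Z\subseteq V$, let $W_Z$ be $W$ with the rows and columns in $Z$ set to zero. Let $0\le\psi\le s$. Since $1-\lambda^h\le h(1-\lambda)$ on $[-1,1]$,
$$\|\psi\|^2\le h\langle\psi,(I-W_Z)\psi\rangle+\langle\psi,W_Z^h\psi\rangle .$$
The first inner product equals $\|\psi1_Z\|^2+\mathcal E(\psi1_{V\setminus Z})$, and $\mathcal E\le2\|\cdot\|^2$. Therefore
$$\|\psi\|^2\le5h\big(\mathcal E(\psi)+\|\psi1_Z\|^2\big)+s^2\langle\mathbf 1,W_Z^h\mathbf 1\rangle. \tag{7}$$

Apply Lemma 2 with any admissible parameters, and work on $\Omega$. For $v\in\mathcal N$ define
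$$\varphi_v(y)=\Big(\min\{\langle g,y\rangle:\ \|g\|\le G,\ \langle g,v\rangle\ge2\sigma\}\Big)_+ .$$
This function is $G$-Lipschitz. The net property gives $\max_v\varphi_v(y)\ge\sigma\|y\|$. If $i$ opposes $v$, then $\varphi_v(y)\le\langle g_i^\star,y\rangle_+$.

Fix $v$, write $u=u_k$, and put $\phi_i=\varphi_v(u_i)\in[0,GD]$. For $s\in\{2^{-j}GD:j\ge1\}$ set
$$\phi^s=\min\{(\phi-s)_+,s\},\qquad Z(v,s)=\{i:\ i\text{ opposes }v,\ \delta_i\le s\}.$$
These truncations satisfy
$$\sum_s\|\phi^s\|^2\ge\frac{\|\phi\|^2}{16},\qquad\sum_s\mathcal E(\phi^s)\le G^2\mathcal E(u),\qquad\sum_s\|\phi^s1_{Z(v,s)}\|^2\le\mathcal P(u).$$
For the first inequality, choose $s$ with $2s\le\phi_i<4s$ whenever $\phi_i>0$. For the second, the increments of the $\phi^s$ along an edge have a common sign and sum to the increment of $\phi$. For the third, use $\sum_{s\ge\delta_i}\phi_i^s\le(\phi_i-\delta_i)_+$.

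Sum (7) over $s$ and $v$, and apply Lemma 1. On $\Omega$ this gives
$$\|e_k\|^2\le ChQ_k+C\sum_{v,s}s^2\langle\mathbf 1,W_{Z(v,s)}^h\mathbf 1\rangle .$$
The last inner product sums, over starting points, the probability that the walk avoids $Z(v,s)$ up to time $h$. Agents belong to $Z(v,s)$ independently, each with probability at least $cs^\alpha$. By Lemma 3, the expectation of the last sum is at most
$$C\sum_i\mathbb E_i\sum_ss^2e^{-cs^\alpha N_h}\le C\sum_i\mathbb E_iN_h^{-2/\alpha}\le Cn\,n_h^{-2/\alpha}.$$
The event $\Omega^c$ contributes at most $Ce^{-cn}\le C\,\mathbb E_iN_h^{-2/\alpha}$ to $M_k$, because $N_h\le n$. Since $Q_k\ge0$ always, taking expectations proves the lemma. ∎

### E. Proof of Lemma 5

Choose $q\in(p,\bar q)$ and $\eta\in(0,1/2)$ with $q^{1-2\eta}\le\bar q$, and apply Lemma 2. For an integer $b$, put $\Delta=1/\omega$ and $b_1=(\Delta+1)b$, and define $\kappa$ by
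$$q^{-\kappa}=4|\mathcal N|(\Delta b_1)^2 .$$
Since $\kappa=O(\log b)$, we can fix $b$ with $\kappa\le\eta b$. Assume $n\ge b$.

*Step 1: Blocks.* Root a spanning tree. Repeatedly remove the subtree of a deepest vertex whose subtree has at least $b$ vertices. Attach any final remainder to the last subtree removed. This partitions $V$ into connected blocks with sizes in $[b,b_1]$.

A block is *good* if each $v\in\mathcal N$ is opposed by one of its agents. Blocks are good independently, and a block $B$ is bad with probability at most $|\mathcal N|q^{|B|}$. Let $H$ be the union of the good blocks.

On $\Omega$, for each $j$ in a good block there is an $i$ in that block with
$$\sigma\|u_j\|\le\langle g_i^\star,u_j\rangle\le\langle g_i^\star,u_i\rangle_++G\|u_i-u_j\|.$$
Bound the last term along a path inside the block, then square and sum. As blocks have bounded size,
$$\|u1_H\|^2\le C\big(\mathcal E(u)+\mathcal P(u)\big). \tag{8}$$

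*Step 2: Deficient sets.* Call a connected set $A$ deficient if
$$|A\cap H|+\kappa|\partial A|<\eta|A|.$$
Suppose that such a set has $|A|\ge r$ and meets $j$ blocks. Each of these blocks lies inside $A$ or contains an edge of $\partial A$, so $j\le|A|/b+|\partial A|$. The bad blocks among them have total size at least
$$|A\setminus H|>(1-\eta)|A|+\kappa|\partial A|\ge(1-2\eta)r+\kappa j.$$

Each block is adjacent to at most $\Delta b_1$ others. Traversing a spanning tree shows that at most $(\Delta b_1)^{2j}$ connected families of $j$ blocks contain a given block. Each family has $2^j$ subfamilies. The probability in (i) is therefore at most
$$\sum_{j\ge1}\big(2|\mathcal N|(\Delta b_1)^2\big)^jq^{(1-2\eta)r+\kappa j}=q^{(1-2\eta)r}\le\bar q^{\,r}.$$

*Step 3: Splitting the error.* We use an attribute opening, a construction from mathematical morphology [22]. Put $\phi_i=\|u_i\|$. For $s\ge0$, call a connected component $A$ of $\{\phi>s\}$ *small* if $\tau(A)\le t$, and *large* otherwise. Let $A_s$ and $B_s$ be the unions of the small and of the large components. Then $\phi=\psi+\chi$, where
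$$\psi=\int_0^\infty1_{A_s}\,ds,\qquad\chi=\int_0^\infty1_{B_s}\,ds.$$
Adjacent agents in $\{\phi>s\}$ belong to the same component. Along each edge, the increments of $\psi$ and $\chi$ are thus no larger in absolute value than that of $\phi$. Hence $\mathcal E(\psi),\mathcal E(\chi)\le\mathcal E(u)$.

Two components, possibly from different levels, are either nested or disjoint and nonadjacent. So $\psi$ is supported on the maximal small components, which are pairwise disjoint and nonadjacent. Its disagreement is the sum of the disagreements of its restrictions to them. This gives
$$\|\psi\|^2\le t\,\mathcal E(\psi)\le t\,\mathcal E(u). \tag{9}$$

A large component is either contained in $S_t$ or not deficient. Hence
$$|B_s|\le|B_s\cap S_t|+\eta^{-1}\big(|B_s\cap H|+\kappa|\partial B_s|\big).$$
By monotonicity of $\tau$, the sets $B_s$ decrease in $s$, so $B_s=\{\chi>s\}$ for almost every $s$. Multiplying by $2s$ and integrating,
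$$\|\chi\|^2\le\|\chi1_{S_t}\|^2+\eta^{-1}\|\chi1_H\|^2+\frac\kappa\eta\sum_{\text{edges }\{i,j\}}|\chi_i^2-\chi_j^2|.$$
By Cauchy–Schwarz, the last sum is at most $\omega^{-1}\sqrt{2\mathcal E(\chi)}\,\|\chi\|$. Solving the resulting quadratic inequality and using $\chi\le\phi$,
$$\|\chi\|\le\|u1_{S_t}\|+C\|u1_H\|+C\sqrt{\mathcal E(u)}.$$
Together with (8), (9) and $\|u\|\le\|\psi\|+\|\chi\|$, this proves (ii). ∎

### F. Proof of Lemma 6

Put $\hat g_i=g_i^\star/\|g_i^\star\|$, and define the positively homogeneous map
$$\Pi(y)_i=y_i-\gamma\langle\hat g_i,y_i\rangle_+\hat g_i .$$
We construct an eigenvector of $y\mapsto\Pi(Wy)$.

First let $\gamma<1$, and set
$$\Phi(y)=\|y\|^2+\frac\gamma{1-\gamma}\sum_i\langle\hat g_i,y_i\rangle_+^2 .$$
This function is continuously differentiable, and direct substitution gives $\Pi(\frac12\nabla\Phi(y))=y$. Let a unit vector $y$ maximize $\langle y,Wy\rangle/\Phi(y)$, with value $\mu\le1$. Stationarity gives $Wy=\frac\mu2\nabla\Phi(y)$.

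Let $\phi\ge0$ attain $\tau(A)$. On the test vector $(\phi_iv_0)_i$, the sum in $\Phi$ vanishes. Thus $\mu\ge1-1/\tau(A)>0$, and homogeneity gives $\Pi(Wy)=\mu y$. For $\gamma=1$, take a subsequential limit of $(y,\mu)$ as $\gamma\uparrow1$.

Now start Algorithm 1 with $e_0=sy$ and let $s\downarrow0$. At a query point $x^\star+s\zeta+o(s)$, the gap of agent $i$ is $s\langle g_i^\star,\zeta\rangle+o(s)$. Every subgradient there is $g_i^\star+o(1)$, and the projection is inactive. Induction gives $e_k=s\mu^ky+o(s)$ for each fixed $k$. Any uniform bound $\|e_k\|\le C'(\rho')^k\|e_0\|$ therefore forces $\rho'\ge\mu$. Hence $\tau_{\rm rel}\ge\tau(A)$. ∎

### G. Proof of Corollary 1

Let $\Theta(r)$ be the largest escape time of a set of at most $r$ points in $\mathbb Z^d$, with edge weight $w$. We first verify the standard asymptotic formula
$$\Theta(r)=(1+o(1))\,r^{2/d}/(w\nu_d). \tag{10}$$
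The lower bound follows by sampling smooth test functions supported in a ball of volume slightly less than $r$.

For the upper bound we use the Faber–Krahn inequality [23]: a compactly supported function $h\in H^1(\mathbb R^d)$ that is nonzero on a set of volume at most $r$ satisfies $\|\nabla h\|_2^2\ge\nu_dr^{-2/d}\|h\|_2^2$.

Let $\phi\ge0$ attain $\Theta(r)$ with $\|\phi\|=1$, and put $a=\mathcal E(\phi)/w=O(r^{-2/d})$. Let $\tilde\phi$ and $\hat\phi$ be its multilinear and piecewise constant extensions. Cell-by-cell estimates give $\|\nabla\tilde\phi\|_2^2\le a$ and $\|\tilde\phi-\hat\phi\|_2\le\zeta^2$, where $\zeta=Ca^{1/4}\to0$. The function $h=(\tilde\phi-\zeta/\sqrt r)_+$ has norm at least $1-\zeta-\zeta^2$. By Chebyshev's inequality, it is nonzero on a set of volume at most $r(1+\zeta^2)$. Hence $a\ge(1-o(1))\nu_dr^{-2/d}$, which proves (10).

Now put $r=\log n/\log(1/q)$. The escape time of a set is the largest escape time of its components, and connected sets of at most $r$ agents lift from the torus to $\mathbb Z^d$ for large $n$. The observation preceding (3) gives $T_q\le\Theta(r)$.

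Conversely, fix $\epsilon\in(0,1)$. A connected set attaining $\Theta((1-\epsilon)r)$ has $n^{1-o(1)}$ disjoint translates in the torus. Each contributes at least $n^{-(1-\epsilon)}$ to the sum in (2). So $T_q\ge\Theta((1-\epsilon)r)$ for large $n$.

It follows that $T_q=(1+o(1))\,r^{2/d}/(w\nu_d)$. Apply (5) and let $p_\pm\to p$. ∎
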